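# Diophantine Limits to Constructible Conical Regularization of $L^p$-constrained Problems with a Nondegenerate Contact Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the accuracy of the constructible conical regularization of Jadamba, Khan and Sama for least-squares problems with an $L^p$ constraint on $[0,1]^d$, $1\le p<\infty$, states of class $C^3$, and one nondegenerate interior contact point $\xi$. Let $\alpha=p/(2p+d)$. The Henig regularization converges with order $2\alpha$, and so does the constructible scheme on uniform partitions if $\xi$ is rational. If $\xi$ has a finite uniform Diophantine exponent (for $d=1$, if $\xi$ is irrational), the order of the latter is exactly $\alpha(1+1/(1+\omega))$, where $\omega$ is the ordinary Diophantine exponent of $\xi$. In particular, the square-root estimate known for $p=\infty$ extends to no finite $p$. We also show that, for a quadratic model problem and almost every $\xi$, convex partitions with $\mathcal O(\sigma^{-\gamma})$ cells of volume at least $\sigma$ cannot give an order above $\gamma p/(\gamma p+d)$. This bound is attained for $\gamma=2$, and for all $\gamma\in[1,2]$ if $d\ge2$.

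## 1. Introduction

Let $U$ and $V$ be real Hilbert spaces, let $\Omega=[0,1]^d$, and let $K$ be the cone of nonnegative functions in $L^p(\Omega)$. Given bounded linear operators $S\colon U\to V$ and $G\colon U\to L^p(\Omega)$, elements $z_d\in V$, $u_d\in U$, $w\in L^p(\Omega)$, and $\kappa>0$, consider the problem

$$\text{Minimize } J(u):=\tfrac12\|Su-z_d\|_V^2+\tfrac\kappa2\|u-u_d\|_U^2\ \text{ subject to }\ q_u:=Gu-w\in-K. \tag{1.1}$$

We assume that it is feasible and denote its solution by $\bar u$. For $p<\infty$ the cone $K$ has no interior, and a multiplier need not exist. Khan and Sama [10] therefore replace $K$ by the Henig dilating cone [1, 5]

$$K_\varepsilon=\operatorname{cl}\operatorname{cone}(\Theta+\varepsilon B_{L^p}),\qquad \Theta=\Big\{f\in K:\int_\Omega f=1\Big\},\qquad 0<\varepsilon<1.$$

Jadamba, Khan and Sama [9] proposed a more explicit *constructible* cone $C_\varepsilon\supset K_\varepsilon$. Take a sequence of finite partitions of $\Omega$ into closed convex cells of positive volume, with diameters tending to zero, and let $\mathcal Q$ be the set of all their cells. The constraint $q_u\in-C_\varepsilon$ reads

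$$(1-\varepsilon)|Q|^{-(p-1)/p}\int_Q q_u+\varepsilon\int_\Omega q_u\le0\quad\text{for every }Q\in\mathcal Q. \tag{1.2}$$

For either scheme, let $u_\varepsilon$ be the regularized solution and $E(\varepsilon)$ its distance from $\bar u$. The *order* of the scheme is $\liminf_{\varepsilon\to0}\log E(\varepsilon)/\log\varepsilon$, that is, the supremum of all $r$ with $E(\varepsilon)=\mathcal O(\varepsilon^r)$.

It is proved in [9] that $E=\mathcal O(\sqrt\varepsilon)$ for the Henig scheme when (1.1) has a multiplier, and for the constructible scheme when $p=\infty$ and a Slater condition holds. Further stability results for the Henig scheme are given in [11, 12]. For the constructible scheme with finite $p$, [9, Theorem 4.2] bounds $E^2$ by the gap between the optimal values, but gives no order. The experiment in [9, Section 5] uses the *uniform partitions*, which divide $\Omega$ into $n^d$ equal cubes for every $n\in\mathbb N$, with $d=1$. In that example the two schemes perform about equally well, and the observed order tends to $1$ as $p\to\infty$.

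In this work we find out how far these estimates and observations extend. We treat problems with $C^3$ states whose constraint is active at a single nondegenerate interior point $\xi$; see (A1)–(A3) below. For $p<\infty$, put

$$s=\frac dp,\qquad \alpha=\frac1{2+s}=\frac p{2p+d}.$$

The Henig scheme has order $2\alpha$ (Theorem 2.3). On uniform partitions, the order of the constructible scheme depends on the arithmetic of $\xi$. It is $2\alpha$ for rational $\xi$, and it is

$$\alpha\Big(1+\frac1{1+\omega(\xi)}\Big)$$

whenever the uniform Diophantine exponent of $\xi$ is finite, where $\omega(\xi)\in[d,\infty]$ is the ordinary exponent (Theorem 3.1). These two cases cover every $\xi$ if $d=1$ and almost every $\xi$ in general. Thus the constructible scheme almost always has a smaller order than the Henig scheme, and its order stays at most $3/4$ as $p\to\infty$.

We then ask what other partitions can achieve. Suppose that $\mathcal Q$ has $\mathcal O(\sigma^{-\gamma})$ cells of volume at least $\sigma$. For a quadratic model problem and almost every $\xi$, the order is at most $\gamma p/(\gamma p+d)$ (Theorem 4.1). Recovering the Henig order therefore requires $\gamma\ge2$. Shifted and elongated boxes attain the bound for $\gamma=2$, and for $1\le\gamma\le2$ if $d\ge2$ (Theorem 4.2).

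The closest earlier phenomenon occurs in the discretization of semi-infinite programs. There a square root may be lost in passing from values to solutions, and the position of the contact point in the mesh matters; see Still [15] and Merino, Neitzel and Tröltzsch [13]. Those results concern one mesh at a time. In (1.2) all meshes act together, and the pairs (center, side) of the competing cubes locally form a lattice in $\mathbb R^{d+1}$. We study this lattice by Khintchine's transference principle [2, 3]. The use of elongated cells is suggested by the work of Davydov [4] on piecewise constant approximation. Cell-average constraints themselves were studied in [7, 8]. To our knowledge, the arithmetic dependence and the bound for arbitrary partitions are new.

We close with notation. We give $U$ the equivalent Hilbert norm $\|v\|^2=\|Sv\|_V^2+\kappa\|v\|_U^2$, with inner product $(\cdot,\cdot)$. The mean of $f$ over $Q$ is $\langle f\rangle_Q$, the centroid of $Q$ is $x_Q$, and $e=(\frac12,\dots,\frac12)$. The maximum-norm distance from $\theta$ to the integer lattice is $\|\theta\|_{\mathbb Z}$. We put $\varepsilon'=\varepsilon/(1-\varepsilon)$. Positive constants $c,C$, and those implied by $\lesssim$ and $\asymp$, do not depend on $\varepsilon$. All assertions are made for sufficiently small $\varepsilon$, and $p<\infty$ unless stated otherwise.

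## 2. Preliminary estimates

Let $\bar q=q_{\bar u}$. We impose the following conditions throughout.

* **(A1)** $w\in C^3(\Omega)$, and $G$ is bounded from $U$ to $C^3(\Omega)$.
* **(A2)** $\bar q$ vanishes at exactly one point $\xi$. This point is interior, and $A:=-\nabla^2\bar q(\xi)$ is positive definite.
* **(A3)** $DJ(\bar u)\ne0$, and $\psi\mapsto(G\psi(\xi),\nabla G\psi(\xi))$ maps $U$ onto $\mathbb R^{1+d}$.

These are nondegeneracy conditions of the kind customary in semi-infinite programming. They imply $\bar q(x)\le-c|x-\xi|^2$ and $\beta_0:=-\int_\Omega\bar q>0$.

If $G\psi(\xi)<0$, then $\bar u+\sigma\psi$ is strictly feasible on all of $\Omega$ for small $\sigma>0$. Hence the Slater condition holds for $p=\infty$. Moreover, $DJ(\bar u)\psi\ge0$ for all such $\psi$, so there is $m>0$ with

$$DJ(\bar u)\psi=-m\,G\psi(\xi)\quad\text{for every }\psi\in U. \tag{2.1}$$

We use three facts from [9, Sections 1–4]. First, $K_\varepsilon\subset C_\varepsilon$. Second, $u_\varepsilon\to\bar u$ for both schemes. Third, the Henig problem has a multiplier in

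$$K_\varepsilon^*=\{\mu\in L^{p'}(\Omega):\mu\ge\varepsilon\|\mu\|_{L^{p'}}\text{ a.e.}\},$$

where $p'$ is the conjugate exponent. We write

$$v=u_\varepsilon-\bar u,\quad E=\|v\|,\quad q_\varepsilon=q_{u_\varepsilon},\quad a=Gv(\xi),\quad b=\nabla Gv(\xi),\quad \Gamma=J(\bar u)-J(u_\varepsilon).$$

By (2.1), $\Gamma=ma-E^2/2$. The next lemma shows that the error is governed by a first moment of the multiplier. It is also valid for $p=\infty$.

**Lemma 2.1.** *Let $\mu$ be a finite nonnegative measure on $\Omega$ such that*

$$DJ(u_\varepsilon)\psi+\int G\psi\,d\mu=0\quad\text{for every }\psi\in U,\qquad\int q_\varepsilon\,d\mu=0. \tag{2.2}$$

*Put $z=\int(x-\xi)\,d\mu$. Then:*

(i) *$E^2/2\le\Gamma\le ma\le2\Gamma$, $\ \Gamma\lesssim E$, and $q_\varepsilon(x)\le C\Gamma-c|x-\xi|^2$. If $\mu\ge t\,dx$ with $t\ge0$, then $t\beta_0\le\Gamma$.*

(ii) *$|\mu(\Omega)-m|+|z|\lesssim E$ and $|E^2+b\cdot z|\lesssim\Gamma E$.*

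(iii) *$E\lesssim\Gamma+\big|\int\nabla q_\varepsilon\,d\mu\big|$.*

*Proof.* By (2.1) and (2.2), $(v,\psi)=m\,G\psi(\xi)-\int G\psi\,d\mu$. Taking $\psi=v$ gives $E^2=ma+\int\bar q\,d\mu$, and hence

$$\Gamma=\tfrac12E^2+\int(-\bar q)\,d\mu .$$

(This is a form of [9, (3.5)].) Assertion (i) follows from this identity and from $q_\varepsilon(x)\le a+CE|x-\xi|-c|x-\xi|^2$.

The identity also gives $\int|x-\xi|^2d\mu\lesssim\Gamma$. Expanding $G\psi$ at $\xi$, we obtain

$$(v,\psi)=(m-\mu(\Omega))\,G\psi(\xi)-z\cdot\nabla G\psi(\xi)+\mathcal O(\Gamma\|\psi\|).$$

By (A3) and $\Gamma\lesssim E$, this proves the first estimate in (ii). The choice $\psi=v$ proves the second, since $a\lesssim\Gamma$.

Finally, expanding $\nabla q_\varepsilon$ at $\xi$ and using $E|z|\lesssim E^2\lesssim\Gamma$, we get

$$\int\nabla q_\varepsilon\,d\mu=\mu(\Omega)b-Az+\mathcal O(\Gamma).$$

After scalar multiplication by $-z$, the right-hand side is at least $\mu(\Omega)E^2-C\Gamma E$ by (ii). As $|z|\lesssim E$ and $\mu(\Omega)\to m$, we obtain (iii). $\square$

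We next describe the multiplier of the constructible scheme. Constraint (1.2) is equivalent to

$$\langle q_u\rangle_Q\le\tau(u)|Q|^{-1/p},\qquad\tau(u):=-\varepsilon'\int_\Omega q_u, \tag{2.3}$$

and $\tau(u_\varepsilon)\asymp\varepsilon$. For fixed $\varepsilon$, all cells of sufficiently small volume satisfy (2.3) strictly throughout a neighborhood of $u_\varepsilon$. Only finitely many linear constraints remain. Consequently (2.2) holds with

$$d\mu=\Big(t+\sum_Q\lambda_Q\frac{\mathbf 1_Q}{|Q|}\Big)dx,\qquad t=\varepsilon'\sum_Q\lambda_Q|Q|^{-1/p}, \tag{2.4}$$

where $\lambda_Q\ge0$ and the sums run over the cells that are active at $u_\varepsilon$.

By Lemma 2.1, $t\lesssim\Gamma$ and $\sum\lambda_Q\to m$. Set

$$\pi_Q=\lambda_Q\Big/\sum_{Q'}\lambda_{Q'},\qquad \bar z=\sum_Q\pi_Q(x_Q-\xi).$$

Since $z=(\sum\lambda_Q)\bar z+t(e-\xi)$, Lemma 2.1(ii) yields

$$|\bar z|\lesssim E,\qquad b\cdot\bar z\le-cE^2+C\Gamma E. \tag{2.5}$$

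**Lemma 2.2.** (i) *For both schemes, $E\gtrsim\Gamma\gtrsim\varepsilon^{2\alpha}$.*

(ii) *For the constructible scheme, $\Gamma\lesssim h^2+\varepsilon|Q|^{-1/p}$ whenever a cell $Q\in\mathcal Q$ lies in the ball $B(\xi,h)$.*

*Proof.* (i) Fix $\psi$ with $G\psi(\xi)=1$, and let $u=\bar u+\sigma\psi$ with small $\sigma>0$. Since $q_u\le C\sigma-c|x-\xi|^2$, the positive and negative parts of $q_u$ satisfy

$$\|q_u^+\|_{L^p}\le C\sigma^{1+s/2},\qquad \int q_u^-\ge\beta_0/2.$$

For $\sigma$ a small multiple of $\varepsilon^{2\alpha}$ we have $\|q_u^+\|_{L^p}\le\varepsilon\int q_u^-$. Thus $-q_u=q_u^--q_u^+\in K_\varepsilon\subset C_\varepsilon$, and $\Gamma\ge J(\bar u)-J(u)\gtrsim\sigma$.

(ii) By (2.3), $a-ChE-Ch^2\le\langle q_\varepsilon\rangle_Q\le C\varepsilon|Q|^{-1/p}$. It remains to use $E^2\le2\Gamma\le2ma$ and Young's inequality. $\square$

Apply (ii) to a cube of side comparable to $\varepsilon^\alpha$ that contains $\xi$. For the uniform partitions we get

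$$\Gamma\asymp\varepsilon^{2\alpha},\qquad\varepsilon^{2\alpha}\lesssim E\lesssim\varepsilon^\alpha. \tag{2.6}$$

The same bounds hold for the Henig scheme, whose feasible set is smaller. In particular, the gaps of the two schemes are comparable for every $\xi$.

**Theorem 2.3.** *Assume (A1)–(A3). The Henig scheme with $p<\infty$ satisfies $E\asymp\varepsilon^{2\alpha}$. The constructible scheme with $p=\infty$ satisfies $E\asymp\varepsilon$.*

*Proof.* Write the Henig multiplier as $\mu=t+\nu$, where $t=\varepsilon\|\mu\|_{L^{p'}}$ and $\nu\ge0$. It maximizes $\int\mu q_\varepsilon$ over $K_\varepsilon^*$.

The function $t+\nu\mathbf 1_{\{q_\varepsilon\ge0\}}$ also belongs to $K_\varepsilon^*$, so $\nu=0$ a.e. on $\{q_\varepsilon<0\}$. By Lemma 2.1(i), $\nu$ is therefore supported near $\xi$. Hence $t+\nu(\cdot-y)\in K_\varepsilon^*$ for all small $y\in\mathbb R^d$, and differentiation at $y=0$ gives $\int\nu\nabla q_\varepsilon=0$. Thus $|\int\mu\nabla q_\varepsilon|\lesssim t\lesssim\Gamma$. The first claim follows from Lemma 2.1(iii) and (2.6).

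For $p=\infty$, constraint (1.2) says that $\max q_u\le\tau(u)$, and $\bar u$ is a Slater point for it in $C(\Omega)$. Hence (2.2) holds with $\mu=\nu+t\,dx$, where $\nu\geq 0$ is carried by $\{q_\varepsilon=\tau(u_\varepsilon)\}$. This set consists of interior maximizers of $q_\varepsilon$, so $E\asymp\Gamma$ as before. Finally, $\Gamma\le m\,q_\varepsilon(\xi)\lesssim\varepsilon$, and the test point of Lemma 2.2(i), with $\sigma$ a small multiple of $\varepsilon$, gives $\Gamma\gtrsim\varepsilon$. $\square$

## 3. Exact estimates for uniform partitions

In this section $\mathcal Q$ consists of the cubes of the uniform partitions. For $R\ge1$, define

$$\Psi(R)=\max\big\{\|k\cdot\xi\|_{\mathbb Z}^{-1}:k\in\mathbb Z^d,\ 0<|k|_\infty\le R\big\}\in[2,\infty].$$

The ordinary and the uniform Diophantine exponents of $\xi$ are

$$\omega=\limsup_{R\to\infty}\frac{\log\Psi(R)}{\log R},\qquad\hat\omega=\liminf_{R\to\infty}\frac{\log\Psi(R)}{\log R}.$$

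We always have $\omega\ge\hat\omega\ge d$, with equality for almost every $\xi$. If $d=1$, then $\hat\omega=1$ for every irrational $\xi$ (see [2]).

If $\hat\omega<\infty$, then $\Psi$ is finite, and for large $N$ we set

$$R_*(N)=\sup\{R\ge1:R\Psi(R)\le N\}.$$

This function is nondecreasing and unbounded. Since $\Psi$ is nondecreasing, $R_*(\lambda N)\le\lambda R_*(N)$ for $\lambda\ge1$.

**Theorem 3.1.** *Assume (A1)–(A3) and $1\le p<\infty$.*

(i) *If $\xi\in\mathbb Q^d$, then $E(\varepsilon)\asymp\varepsilon^{2\alpha}$.*

(ii) *If $\hat\omega<\infty$, then*

$$0<\limsup_{\varepsilon\to0}\ \varepsilon^{-\alpha}R_*(\varepsilon^{-\alpha})\,E(\varepsilon)<\infty, \tag{3.1}$$

*and, with the convention $1/\infty=0$,*

$$\liminf_{\varepsilon\to0}\frac{\log E(\varepsilon)}{\log\varepsilon}=\alpha\Big(1+\frac1{1+\omega}\Big)<\alpha\Big(1+\frac1{\hat\omega}\Big)\le\limsup_{\varepsilon\to0}\frac{\log E(\varepsilon)}{\log\varepsilon}. \tag{3.2}$$

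We will use the following case of the transference principle; see [2, Lemma 3] or [3, Chapter V, Theorem XVII].

**Lemma 3.2.** *There is $\kappa_d>0$ with the following property. If $\Psi(R)<\infty$, then for every $\theta\in\mathbb R^d$ there is an integer $j$ such that $|j|\le\kappa_d\Psi(R)$ and $\|j\xi-\theta\|_{\mathbb Z}\le\kappa_d/R$.*

### 3.1. Reduction to a nearest-point problem

We identify the cube with center $x$ and side $h$ with the point $P=(x,h)\in\mathbb R^{d+1}$. The cells then form the set

$$\mathcal P=\Big\{\Big(\frac{l+e}n,\frac1n\Big):n\in\mathbb N,\ l\in\{0,\dots,n-1\}^d\Big\}.$$

Put

$$f(P)=-\int_{[-1/2,1/2]^d}\bar q(x+hy)\,dy+\varepsilon'\beta_0h^{-s}.$$

The constraint for the cell $P$, evaluated at $u_\varepsilon$, is

$$\langle Gv\rangle_P+\varepsilon'h^{-s}\int_\Omega Gv\le f(P). \tag{3.3}$$

Let $g(h)=-\int_{[-1/2,1/2]^d}\bar q(\xi+hy)\,dy$. Then $g'(0)=0$ and $g''(0)=a_0:=\operatorname{tr}A/12>0$. Hence the equation

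$$H^{s+1}g'(H)=s\varepsilon'\beta_0$$

defines an increasing bijection between small $\varepsilon>0$ and small $H>0$, and $H\asymp\varepsilon^\alpha$. From now on we use $H$ as the parameter and set $P_0=(\xi,H)$. By (2.6),

$$\Gamma\asymp H^2\lesssim E\lesssim H.$$

For an active cell $(x,h)$, (2.3) and Lemma 2.1(i) give $\varepsilon h^{-s}+|x-\xi|^2+h^2\lesssim H^2$. We can therefore fix $C_0\ge2$ such that the convex set

$$\mathcal B=\{(x,h):|x-\xi|\le C_0H,\ H/C_0\le h\le C_0H\}$$

contains every active cell, even if $C_0$ is replaced by $C_0/2$.

On $\mathcal B$ the left-hand side of (3.3) equals $a+b\cdot(x-\xi)+\mathcal O(H^2E)$. Consequently, if $P=(x,h)$ is active and $P'=(x',h')\in\mathcal P\cap\mathcal B$, then

$$f(P)-f(P')\le b\cdot(x-x')+CH^2E. \tag{3.4}$$

The choice of $H$ gives $\partial_hf(P_0)=0$, and the symmetry of the cube gives $\nabla_xf(P_0)=\mathcal O(H^2)$. On $\mathcal B$, differentiation under the integral yields

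$$\nabla^2f(x,h)=\operatorname{diag}\big(A,\ a_0+(s+1)a_0(H/h)^{s+2}\big)+\mathcal O(H).$$

Introduce the norm $|(x,h)|_*^2=x\cdot Ax+(s+2)a_0h^2$, with associated distance $\operatorname{dist}_*$. For $P=P_0+X\in\mathcal B$, Taylor's formula gives

$$c|X|^2-CH^4\le f(P)-f(P_0)\le C|X|^2+CH^4, \tag{3.5}$$

$$f(P)-f(P_0)=\tfrac12|X|_*^2+\mathcal O\big(H^2|X|+|X|^3/H\big). \tag{3.6}$$

**Proposition 3.3.** *Let $\delta=\operatorname{dist}_*(P_0,\mathcal P)$ and $\Delta=\delta+H^2$. If $\delta/H$ is sufficiently small, then $E\lesssim\Delta$, and for every $y\in\mathbb R^d$,*

$$\operatorname{dist}_*\big(P_0+(y,0),\mathcal P\big)^2\le\delta^2+y\cdot Ay+C\Big(E(\Delta+|y|)+\frac{\Delta^3}H\Big). \tag{3.7}$$

*Proof.* The distance $\delta$ is attained at some $P'\in\mathcal P\cap\mathcal B$. Average (3.4) over the active cells with the weights $\pi_P$. By (3.5) and (2.5),

$$-C\Delta^2\le b\cdot\bar z+CE\Delta\le-cE^2+CE\Delta.$$

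Hence $E\lesssim\Delta$.

For each active $P$, (3.4) and (3.5) now give $c|P-P_0|^2\le C\Delta|P-P_0|+C\Delta^2$, so that $|P-P_0|\lesssim\Delta$. Insert (3.6) for $P$ and $P'$ into (3.4) and use $H^2\lesssim E$. We obtain

$$|P-P_0|_*^2\le\delta^2+C(E\Delta+\Delta^3/H).$$

Finally, the left-hand side of (3.7) is at most

$$\sum_P\pi_P|P-P_0-(y,0)|_*^2=\sum_P\pi_P|P-P_0|_*^2-2\bar z\cdot Ay+y\cdot Ay,$$

and $|\bar z|\lesssim E$. $\square$

### 3.2. Rational contact points

*Proof of Theorem 3.1(i).* Let $n_0\xi\in\mathbb Z^d$ with $n_0\in\mathbb N$. Write an active cell as $P=(\xi+\zeta/n,1/n)$, where $\zeta=l+e-n\xi$. The vector $\zeta$ is bounded and lies in $(2n_0)^{-1}\mathbb Z^d$, so it belongs to a fixed finite set.

Choose $n'\in[n,n+n_0)$ such that $n_0$ divides $n+n'$. Then $-\zeta\in\mathbb Z^d+e-n'\xi$, and so

$$P'=(\xi-\zeta/n',1/n')\in\mathcal P\cap\mathcal B.$$

The point $P'$ is within $\mathcal O(H^2)$ of the reflected cube $(\xi-\zeta/n,1/n)$. We have $\bar q(\xi+y)-\bar q(\xi-y)=\mathcal O(|y|^3)$, and $|\nabla f|\lesssim H$ on $\mathcal B$. Thus $f(P)-f(P')=\mathcal O(H^3)$. By (3.4), $b\cdot\zeta\ge-CH^2$ for every active cell.

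Hoffman's theorem [6] bounds the distance to the solution set of a consistent finite system of linear inequalities by a constant times the largest violation. Only finitely many systems occur here. Hence there is $b'$ such that $|b-b'|\lesssim H^2$ and $b'\cdot\zeta\ge0$ for every active cell. It follows that $b'\cdot\bar z\ge0$, and therefore $b\cdot\bar z\ge-CH^2E$. Comparison with (2.5) gives $E\lesssim H^2$. The reverse inequality is contained in (2.6). $\square$

### 3.3. Irrational contact points

Assume that $\hat\omega<\infty$. The next lemma is the main lower bound. Its idea is that a small error makes the squared distance to $\mathcal P$ almost stationary in the $x$-directions, by (3.7). If this happened for a whole range of $H$, that distance would be almost independent of $x$. A good integer relation for $\xi$ prevents this.

**Lemma 3.4.** *There are $B>1$ and $c>0$ with the following property. Let $k$ run through a sequence in $\mathbb Z^d$ such that*

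$$R:=|k|_\infty\to\infty,\qquad\|k\cdot\xi\|_{\mathbb Z}=1/\Psi(R),\qquad\Psi(BR)=\mathcal O(\Psi(R)).$$

*Put $N=R\Psi(R)$. For all large $R$ there is an integer $n=N(1+o(1))$ such that $E\ge c/(NR)$ when $H=1/n$.*

*Proof.* The number $B$ is chosen at the end. The constants $c_0$ and $C$ below do not depend on it, whereas the $\mathcal O$- and $o$-terms, taken as $R\to\infty$, may.

*Step 1: a periodic distance function.* For $\theta\in\mathbb R^d$, let

$$\varphi(\theta)=\min_{l\in\mathbb Z^d,\ j\in\mathbb Z}\big|(l-j\xi-\theta,\ j/N)\big|_*^2 .$$

This function is $\mathbb Z^d$-periodic, and $\varphi(0)=0$. Lemma 3.2 gives $\varphi\le CR^{-2}$. Since $\sqrt\varphi$ is Lipschitz with a constant depending only on $A$,

$$|\varphi(\theta)-\varphi(\theta')|\le CR^{-1}\|\theta-\theta'\|_{\mathbb Z}. \tag{3.8}$$

Let $\theta_*=k/(2|k|^2)$, so that $|\theta_*|\le1/R$ and $k\cdot\theta_*=1/2$. For all $l$ and $j$,

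$$\tfrac12\le|k\cdot(l-j\xi-\theta_*)|+|j|\,\|k\cdot\xi\|_{\mathbb Z}\le R\big(\sqrt d\,|l-j\xi-\theta_*|+|j|/N\big).$$

Consequently,

$$\varphi(\theta_*)\ge c_0R^{-2}. \tag{3.9}$$

*Step 2: comparison with the cells.* Let $I$ be the set of integers $n$ with $|n-\lfloor N\rfloor|\le\kappa_d\Psi(BR)$. Then $|n-N|=\mathcal O(N/R)$ on $I$. For $n\in I$, take $H=1/n$ and put $\theta_n=n\xi-e$. We claim that, uniformly for $n\in I$ and $|\zeta|\le1/R$,

$$N^2\operatorname{dist}_*\big(P_0+(\zeta/N,0),\mathcal P\big)^2=\varphi(\theta_n+\zeta)+o(R^{-2}). \tag{3.10}$$

Indeed, for the cell $P=\big(\frac{l+e}{n+j},\frac1{n+j}\big)$,

$$N(P-P_0)=\Big(\frac N{n+j}(l-j\xi-\theta_n),\ -\frac{N^2}{n(n+j)}\,\frac jN\Big).$$

Suppose that $|j|=\mathcal O(N/R)$ and $|l-j\xi-\theta_n|=\mathcal O(1/R)$. Then the cube lies in $\Omega$, and the displayed vector differs from $(l-j\xi-\theta_n,-j/N)$ by $\mathcal O(R^{-2})$.

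A minimizing pair for $\varphi(\theta_n+\zeta)$ satisfies these two bounds. It therefore provides a cell within $\mathcal O(1/(NR))$ of $P_0+(\zeta/N,0)$. Any cell that is at least as close has $|1/(n+j)-1/n|=\mathcal O(1/(NR))$, and so it satisfies the two bounds as well. This proves (3.10).

*Step 3: use of the regularized solutions.* Let $\eta$ be the maximum of $NR\,E$ over $H=1/n$, $n\in I$. By (3.10) and $R\le N$, we have $\Delta\le C/(NR)=o(H)$ for large $R$. Thus Proposition 3.3 applies. Together with (3.10), it gives

$$\varphi(\theta_n+\zeta)\le\varphi(\theta_n)+\zeta\cdot A\zeta+(C\eta+o(1))R^{-2}\qquad(n\in I,\ |\zeta|\le1/R).$$

By Lemma 3.2, applied with $BR$ in place of $R$, every $\theta$ satisfies $\|\theta-\theta_n\|_{\mathbb Z}\le\kappa_d/(BR)$ for some $n\in I$. In view of (3.8),

$$\varphi(\theta+\zeta)\le\varphi(\theta)+\zeta\cdot A\zeta+(C\eta+C/B+o(1))R^{-2}\qquad(\theta\in\mathbb R^d,\ |\zeta|\le1/R).$$

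Apply this inequality $L$ times, starting at $\theta=0$, with $\zeta=\theta_*/L$. By (3.9),

$$c_0\le C/L+L\big(C\eta+C/B+o(1)\big).$$

Fix $L$ with $C/L\le c_0/4$, and then $B>1$ with $LC/B\le c_0/4$. For large $R$ we obtain $\eta\ge c_0/(4LC)$. $\square$

*Proof of Theorem 3.1(ii).* We begin with the upper bound. Let $N=1/H$ and $R=R_*(N)/2$, so that $R\Psi(R)\le N$. By Lemma 3.2, there is an integer $n$ with

$$|n-\lfloor N\rfloor|\le\kappa_dN/R,\qquad \|n\xi-e\|_{\mathbb Z}\le\kappa_d/R.$$

The corresponding cell shows that $\delta\lesssim H/R=o(H)$. Since $R\le N$, Proposition 3.3 gives $E\lesssim H/R_*(1/H)$. This is the upper bound in (3.1), because $H\asymp\varepsilon^\alpha$.

If $\omega<W<\infty$, then $R_*(N)\ge N^{1/(1+W)}$ for large $N$. Hence the order is at least $\alpha(1+1/(1+\omega))$. For $\omega=\infty$ this is already contained in (2.6).

For the lower bound, fix $0<W<\omega$ and a finite $W'>\max\{W,\hat\omega\}$. There are arbitrarily large $R_0$ with $\Psi(R_0)\ge R_0^W$. Let $i\ge0$ be the first integer such that

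$$\Psi(B^{i+1}R_0)\le B^{W'}\Psi(B^iR_0).$$

Such an integer exists, since otherwise the monotonicity of $\Psi$ would give $\hat\omega\ge W'$. For $R_1=B^iR_0$, the minimality of $i$ gives $\Psi(R_1)\ge R_1^W$.

Let $k$ attain the maximum in $\Psi(R_1)$, and put $R=|k|_\infty\le R_1$. Then

$$\|k\cdot\xi\|_{\mathbb Z}^{-1}=\Psi(R)=\Psi(R_1)\ge R^W,\qquad\Psi(BR)\le B^{W'}\Psi(R).$$

Moreover, $R\to\infty$ as $R_0\to\infty$. Lemma 3.4 now provides a sequence $H=(1+o(1))/N$, with $N=R\Psi(R)$, along which $E\gtrsim H/R$. We have $R_*(1/H)\ge R/2$ and $R\le N^{1/(1+W)}$. Therefore, along this sequence,

$$E\gtrsim H/R_*(1/H)\qquad\text{and}\qquad E\gtrsim H^{1+1/(1+W)}.$$

The first inequality completes (3.1). The second, with $W\uparrow\omega$, proves the equality in (3.2).

Lastly, let $W>\hat\omega$ and take arbitrarily large $R$ with $\Psi(R)\le R^W$. Lemma 3.2 gives an integer $n$ within $\kappa_dR^W$ of $\lceil2\kappa_dR^W\rceil$ such that $\|n\xi-e\|_{\mathbb Z}\le\kappa_d/R$. For $H=1/n$ we get $\delta\lesssim H^{1+1/W}$. As $W>1$, Proposition 3.3 yields $E\lesssim H^{1+1/W}$. Letting $W\downarrow\hat\omega$ proves the last inequality in (3.2). The strict inequality holds because $\hat\omega<1+\omega$. $\square$

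## 4. General convex partitions

We now allow any sequence of convex partitions. We measure its size by

$$\mathcal N(\sigma)=\#\{Q\in\mathcal Q:|Q|\ge\sigma\},\qquad\sigma>0.$$

### 4.1. A lower bound

For an interior point $\xi$ of $\Omega$, consider the following problem in $U=\mathbb R\times\mathbb R^d$:

$$\text{Minimize }\tfrac12(a-1)^2+\tfrac12|b|^2\ \text{ subject to }\ a+b\cdot(x-\xi)\le\tfrac12|x-\xi|^2\ \text{ in }\Omega. \tag{4.1}$$

Its solution is $\bar u=0$. Conditions (A1)–(A3) hold with $A$ the identity and $m=1$. Denote by $E_\xi(\varepsilon)$ the error of the constructible scheme for this problem.

**Theorem 4.1.** *Let $1\le p<\infty$ and $\gamma\ge1$, and suppose that $\mathcal N(\sigma)\le C\sigma^{-\gamma}$ for all $\sigma>0$. Then, for almost every $\xi\in\Omega$,*

$$\limsup_{\varepsilon\to0}\ \varepsilon^{-\gamma p/(\gamma p+d)}E_\xi(\varepsilon)>0.$$

*Proof.* Let $r=\gamma p/(\gamma p+d)$. For $\eta_0>0$ and $j\ge2$, put

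$$Z_j=\{\xi\in\operatorname{int}\Omega:E_\xi(\varepsilon)\le\eta_0\varepsilon^r\text{ for all }\varepsilon<1/j\}.$$

We will show that $|\overline{Z_j}|\le C\eta_0^{d+\gamma p}$, with $C$ independent of $j$ and $\eta_0$. This suffices, because the sets $Z_j$ increase with $j$ and their union contains every $\xi$ with $E_\xi=o(\varepsilon^r)$. All constants below are independent of $\xi$, $j$ and $\eta_0$.

For small $\tau>0$, put $\eta=\eta_0(24\tau)^r$ and

$$f_Q(x)=\tfrac12\big\langle|\cdot-x|^2\big\rangle_Q+\tau|Q|^{-1/p},\qquad F(x)=\min_{Q\in\mathcal Q}f_Q(x).$$

The minimum exists because $\mathcal N$ is finite. Note that

$$f_Q(x+y)=f_Q(x)-(x_Q-x)\cdot y+\tfrac12|y|^2. \tag{4.2}$$

Let $\xi\in Z_j$ and choose $\varepsilon$ with $\varepsilon'\beta_0=\tau$. Since $\beta_0\ge1/24$, we have $\varepsilon\le24\tau$. Thus the regularized solution $u_\varepsilon=(a,b)$ satisfies $|a|,|b|\le\eta$, and $\tau(u_\varepsilon)=(1+\mathcal O(\eta))\tau$.

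The optimality conditions (2.2) and (2.4) read

$$1-a=t+\sum\lambda_Q,\qquad-b=t(e-\xi)+\sum\lambda_Q(x_Q-\xi).$$

Since $t\beta_0\le\Gamma\le a$, they imply $|\bar z|\le C\eta$. By (2.3), every cell satisfies

$$a+b\cdot(x_Q-\xi)\le(1+C\eta)f_Q(\xi), \tag{4.3}$$

and every active cell satisfies $f_Q(\xi)\le(1+C\eta)(a+b\cdot(x_Q-\xi))$. Averaging the latter inequality with the weights $\pi_Q$ and using (4.2), we obtain

$$F(x)\le a+C\eta^2\le C\eta\quad\text{whenever }|x-\xi|\le5\eta. \tag{4.4}$$

Now let $x$ be a Lebesgue density point of $\overline{Z_j}$, and let $Q$ attain $F(x)$. Write $x_Q-x=\rho\,n$, where $\rho\ge0$ and $n$ is a unit vector. If $\tau$ is small enough, depending on $x$, there is $\xi\in Z_j$ with $|\xi-x-4\eta n|\le\eta$. For this $\xi$, (4.2) and (4.4) give

$$f_Q(\xi)\le a-3\eta\rho+C\eta^2\le C\eta.$$

By (4.3), it follows that

$$a-\eta(\rho+5\eta)\le a-3\eta\rho+C\eta^2.$$

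Thus $\rho\le C\eta$. In addition, $\tau|Q|^{-1/p}\le F(x)\le C\eta$.

We have shown that, for all small $\tau$, the point $x$ is within $C\eta$ of the centroid of a cell of volume at least $c(\tau/\eta)^p$. Fatou's lemma, along a sequence $\tau\to0$, gives

$$|\overline{Z_j}|\le\liminf C\eta^d\,\mathcal N\big(c(\tau/\eta)^p\big)\le\liminf C\eta^{d+\gamma p}\tau^{-\gamma p}\le C\eta_0^{d+\gamma p}.\qquad\square$$

### 4.2. Partitions that attain the bound

By Lemma 2.2(i), no partitions give an order above $2\alpha$, which is the exponent of Theorem 4.1 for $\gamma=2$. It is therefore enough to consider $\gamma\le2$.

**Theorem 4.2.** *Let $\gamma=2$, or let $d\ge2$ and $1\le\gamma\le2$. There is a sequence of partitions of $\Omega$ into boxes, with $\mathcal N(\sigma)\le C\sigma^{-\gamma}$, such that*

$$E(\varepsilon)\lesssim\varepsilon^{\gamma p/(\gamma p+d)}$$

*for every $p\in[1,\infty)$ and every problem satisfying (A1)–(A3).*

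*Proof.* For each level $r=2^{-i}$, $i\ge1$, we first tile $\mathbb R^d$ by translates of a single box of volume $r^d$ and diameter $\asymp r^{\gamma/2}$. We do so in such a way that every point is within $\sqrt d\,r$ of a centroid.

If $\gamma=2$, take the grid of cubes of side $r$. Otherwise, put

$$n=\big\lceil r^{-(2-\gamma)/(2d-2)}\big\rceil,\qquad\ell=rn^{d-1}\asymp r^{\gamma/2}.$$

Divide $\mathbb R^{d-1}$ into cubes of side $r$. Divide each of these into $n^{d-1}$ equal subcubes $D$, numbered $\iota(D)=0,\dots,n^{d-1}-1$. Use the boxes

$$\big(r\iota(D)+[j\ell,(j+1)\ell]\big)\times D,\qquad j\in\mathbb Z.$$

Over each cube of side $r$, the first coordinates of their centroids run through $r\mathbb Z+\ell/2$. This gives the required property.

Next, translate the tiling by all vectors of $r^\gamma\mathbb Z^d$ of length at most $2\sqrt d\,r$. Every point of $\mathbb R^d$ is then within $\sqrt d\,r^\gamma$ of a centroid of level $r$. Intersect these tilings with $\Omega$ and discard null sets. Level $r$ contributes $\mathcal O(r^{d-d\gamma})$ partitions, each with $\mathcal O(r^{-d})$ cells of volume at most $r^d$. Summation over the levels with $r^d\ge\sigma$ gives $\mathcal N(\sigma)\le C\sigma^{-\gamma}$.

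Put $H^2=\varepsilon^{\gamma/(\gamma+s)}=\varepsilon^{\gamma p/(\gamma p+d)}$. Apply Lemma 2.2(ii) to a box containing $\xi$ whose level satisfies $r^{\gamma+s}\asymp\varepsilon$. This gives $\Gamma\lesssim H^2$.

Let $Q$ be an active cell. Since $\langle q_\varepsilon\rangle_Q>0$, Lemma 2.1(i) gives $\langle|\cdot-\xi|^2\rangle_Q\lesssim H^2$. As $Q$ is a box, it follows that $Q\subset B(\xi,CH)$. Thus $Q$ is not cut by $\partial\Omega$, and its level satisfies $r^\gamma\lesssim H^2$.

Write $\langle\nabla q_\varepsilon\rangle_Q=\rho\,n'$, where $\rho\ge0$ and $n'$ is a unit vector. By construction, there is a cell $Q+y$ with $|y-2\sqrt d\,r^\gamma n'|\le\sqrt d\,r^\gamma$. It has the same volume as $Q$, and $Q$ is active. Hence

$$0\ge\langle q_\varepsilon\rangle_{Q+y}-\langle q_\varepsilon\rangle_Q\ge\sqrt d\,r^\gamma\rho-Cr^{2\gamma}.$$

Therefore $\rho\lesssim H^2$. By (2.4), $|\int\nabla q_\varepsilon\,d\mu|\lesssim H^2+t\lesssim H^2$, and Lemma 2.1(iii) gives $E\lesssim H^2$. $\square$

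## 5. An explicit example

We return to problem (4.1). Its data are polynomials of degree at most two, it has $d+1$ unknowns, and it satisfies the Slater condition in $L^\infty(\Omega)$.

**Corollary 5.1.** *Apply the constructible scheme on the uniform partitions to (4.1), with $1\le p<\infty$.*

(i) *For almost every $\xi$, the order is*

$$\frac{p(d+2)}{(2p+d)(d+1)}.$$

*The same holds whenever the coordinates of $\xi$ are algebraic and $1,\xi_1,\dots,\xi_d$ are linearly independent over $\mathbb Q$.*

(ii) *For a residual set of points $\xi$, which does not depend on $p$, the order is $p/(2p+d)<1/2$.*

*Proof.* In (i) we have $\omega=d$, in the algebraic case by the theorems of Roth and Schmidt [14]. Theorem 3.1 applies.

For (ii), consider the points with $\Psi(R)<R^{d+1}$ for arbitrarily large $R$. They form a $G_\delta$ set of full measure, on which $\hat\omega<\infty$. For each $j$, the points with $\Psi(R)>R^j$ for some $R>j$ form an open set containing all rational points. The intersection of all these sets is residual, and on it $\hat\omega<\infty=\omega$. $\square$

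By (ii), the estimate $E=\mathcal O(\sqrt\varepsilon)$ of [9, Theorem 4.3] cannot be carried over to any finite $p$. By (i), it fails for almost every $\xi$ when $2p<d(d+1)$. Since $\Gamma\asymp\varepsilon^{2\alpha}$, part (ii) also shows that the exponent in the bound $E\lesssim\Gamma^{1/2}$ of [9, Theorem 4.2] cannot be increased.

Table 5.1 lists the exact orders for $d=1$. At $p=\infty$ itself the constructible scheme has order $1$, by Theorem 2.3. On uniform partitions the order is therefore discontinuous at $p=\infty$ for every irrational $\xi$. For these points, (3.2) also shows that $\log E/\log\varepsilon$ has no limit.

| Scheme | Contact point | Order | $p=2$ | $p\to\infty$ |
|---|---|---|---|---|
| Henig | any | $2p/(2p+1)$ | $4/5$ | $1$ |
| Uniform partitions | rational | $2p/(2p+1)$ | $4/5$ | $1$ |
| Uniform partitions | $1/\sqrt2$, or almost any | $3p/(4p+2)$ | $3/5$ | $3/4$ |
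| Uniform partitions | Liouville number | $p/(2p+1)$ | $2/5$ | $1/2$ |
| Theorem 4.2, $\gamma=2$ | any | $2p/(2p+1)$ | $4/5$ | $1$ |

*Table 5.1: Orders of convergence for (4.1) with $d=1$.*

For $d=1$ the uniform partitions have $\mathcal N(\sigma)\asymp\sigma^{-2}$ as $\sigma\to0$, so the last row uses no more cells, up to a constant factor. The loss of order comes entirely from the placement of the cells. For $d\ge2$ and $p>1$, even the boxes of Theorem 4.2 with $\gamma=1$ do better than the uniform partitions at almost every contact point, because $p/(p+d)$ exceeds the order in Corollary 5.1(i).

Two cases are left open. For $d\ge2$, we have not determined the order on uniform partitions at the null set of non-rational points with $\hat\omega=\infty$. For $d=1$ and $\gamma<2$, we do not claim that Theorem 4.1 is sharp.
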